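\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,\,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Fit}{\mathrm{Fit}}

\begin{document}
\title{A short proof for distributed no-regret edge resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the nodes of an edge network exchange messages only once per timeslot, part of each gradient arrives one slot late. Kriouile, Tsilimantos and Giannakas gave a primal-dual algorithm for this setting and bounded its static regret, dynamic regret and constraint violation. We give a short, self-contained proof of their theorem. The delay is absorbed into an auxiliary sequence, after which one projection inequality and one telescoping sum yield all three bounds, with smaller constants. The argument also closes a gap in the original proof of the dynamic bound. As in the original proof, the diameter in the bounds is that of the joint action set; we show that this reading is necessary.
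\end{abstract}

\begin{IEEEkeywords}
Online convex optimization, delayed feedback, long-term constraints, edge computing.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}

In an edge network, devices, base stations and servers reserve resources before they know the demand. Their decisions are coupled, because whatever one node offloads another must absorb. Kriouile, Tsilimantos and Giannakas~\cite{ktg} treat this problem by Online Convex Optimization (OCO)~\cite{zinkevich}. Each node in their algorithm combines its own current multipliers with its neighbors' multipliers from the previous slot. Their main theorem gives $\mathcal{O}(T^{1/2})$ static regret and $\mathcal{O}(T^{3/4})$ constraint violation over $T$ slots, together with a dynamic regret bound.

Their proof regards the outdated multipliers as an error and estimates that error node by node, across three consecutive slots. The rates, however, are those of the undelayed method. This suggests a question:
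\begin{center}
\textit{``Can the delayed algorithm be analyzed as briefly as ordinary projected gradient descent?''}
\end{center}
We show that it can, by measuring the distance to the benchmark from a point at which the late gradient has already been applied.

\subsection{Related Work}

Two lines of work are relevant. The first is \emph{OCO with long-term constraints}~\cite{mahdavi}. Yuan and Lamperski~\cite{yuan} set the multipliers proportional to the clipped constraints, so that the squared violation in the Lagrangian pays for the squared gradient norm. Both~\cite{ktg} and the present proof use this cancellation, and we pass from it to the regret and violation bounds as they do. Bounding dynamic regret by path length goes back to~\cite{zinkevich}.

The second is \emph{learning with delayed gradients}. Flaspohler et al.~\cite{flaspohler} observed that a delayed update is a single-step optimistic update~\cite{joulani} whose hint cancels the missing gradients; see also~\cite{orabona}. Our rewriting \eqref{eq:joint} is of this kind, and for a fixed comparator Lemma~\ref{lem} follows from~\cite[Thm.~4]{flaspohler}. Closest to our lemma, Abdullah et al.~\cite{abdullah} extend that approach to moving comparators and apply it to a different, centralized, constrained algorithm. Qiu et al.~\cite{qiu} instead charge delays to the movement of the iterates. Our auxiliary sequence adapts the virtual iterates of unconstrained stochastic optimization~\cite{mania,stich}, and regarding the projection residual as an extra subgradient is also standard~\cite{mcmahan}. We claim no novelty for these devices. Our contribution is a way of combining them that needs no separate estimate for the delay or for its interaction with the comparator.

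\subsection{Contributions and Structure}

\textbf{(C.1)} We prove~\cite[Thm.~1]{ktg} from a chain of three inequalities and a count of the nonzero blocks of one matrix. No regret bound is imported.

\textbf{(C.2)} The same argument removes one term from the bounds, lowers a coefficient from $7/2$ to $1$, and divides the threshold on the parameter $\sigma$ by three. It also avoids a remainder that the original dynamic regret proof leaves untreated.

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:oco} states the algorithm and the theorem. Section~\ref{sec:comparison} compares the proofs and Section~\ref{sec:conclusions} concludes. The proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:diameter} discusses the diameter.

\section{Problem Setup}\label{sec:setup}

The model is that of~\cite{ktg}. Norms of vectors are Euclidean, and $\mathcal{P}_\Omega$ is the Euclidean projection onto $\Omega$.

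\subsection{Topology and Control Variables}

There are $N=D+B+S$ nodes: $D$ devices $d\in\mathcal{D}$, $B$ base stations $b\in\mathcal{B}$ and $S$ servers $s\in\mathcal{S}$. A cloud $C$ takes no decisions. Node $n$ chooses a vector $\bx_n$ in a box $\Omega_n=\{\mathbf{0}\le\bx_n\le\bar{\bx}_n\}$.
\begin{itemize}
\item Device $d$ chooses its local load $w_{d0}$, offloaded loads $w_{db}$ and transmit powers $p_{db}$.
\item Base station $b$ chooses forwarded loads $y_{bC},y_{bs}$ and transmit powers $q_{bs}$.
\item Server $s$ chooses its local load $z_{ss}$ and forwarded loads $z_{sC}$ and $z_{ss'}$, $s'\ne s$.
\end{itemize}
The joint action is $\bx=(\bx_n)_n\in\Omega=\prod_n\Omega_n$.

\subsection{Objectives and Constraints}

The cost in slot $t$ is $f^t(\bx)=\sum_n f_n^t(\bx_n)$. With demands $r_d^t$, channel gains $\alpha^t$ and bandwidth $b_w$, the constraint functions are
\begin{align*}
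g_{d0}^t&=r_d^t-w_{d0}-\textstyle\sum_b w_{db},\\
g_{b0}^t&=\textstyle\sum_d w_{db}-y_{bC}-\sum_s y_{bs},\\
g_{s0}^t&=\textstyle\sum_b y_{bs}+\sum_{s'\ne s}z_{s's}-\sum_{s'}z_{ss'}-z_{sC},\\
g_{db}^t&=w_{db}-b_w\log_2(1+\alpha_{db}^tp_{db}),\\
g_{bs}^t&=y_{bs}-b_w\log_2(1+\alpha_{bs}^tq_{bs}).
\end{align*}
Each is \emph{owned} by the node in its first subscript. We list them as $\mathbf{g}^t=(g_1^t,\dots,g_M^t)$, where
\[
M=D(B+1)+B(S+1)+S.
\]
Only $g_{b0}^t$ and $g_{s0}^t$ involve nodes other than their owner, through one variable of each such node. The number of pairs $(n,m)$ in which $n$ appears in constraint $m$ without owning it is therefore the number of links,
\[
E=DB+BS+S(S-1).
\]
The constant $K$ of~\cite{ktg} can then be written as
\begin{align}
K&=2D(3B+1)+2B(3S+1)+2S(2S-1)\nonumber\\
&=2(M+2E).\label{eq:K}
\end{align}

\section{OCO Formulation and Decentralized Algorithm}\label{sec:oco}

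\subsection{OCO Preliminaries}

The action $\bx^t$ is played before $f^t$ and $\mathbf{g}^t$ are revealed. Call a sequence $\bu^1,\dots,\bu^T\in\Omega$ \emph{feasible} if $\mathbf{g}^t(\bu^t)\le\mathbf{0}$ for every $t$. Its path length is
\[
V(\bu^{1:T})=\textstyle\sum_{t=1}^T\norm{\bu^t-\bu^{t-1}},\qquad \bu^0:=\bu^1.
\]
Any other choice of $\bu^0$ would only increase $V$.

\begin{definition}[Regrets]
Let $\bx_*$ minimize the total cost among constant feasible sequences, and let $\bx_*^{1:T}$ minimize it among all feasible sequences. As in~\cite{ktg}, both benchmarks are assumed to exist. Then
\begin{align*}
\Reg_S(T)&=\textstyle\sum_{t=1}^T\big(f^t(\bx^t)-f^t(\bx_*)\big),\\
\Reg_D(T)&=\textstyle\sum_{t=1}^T\big(f^t(\bx^t)-f^t(\bx_*^t)\big).
\end{align*}
\end{definition}

\begin{definition}[Fit]
With $h_m^t=\max\{0,g_m^t\}$,
\[
\Fit(T)=\textstyle\sum_{t=1}^T\sum_{m=1}^M h_m^t(\bx^t).
\]
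\end{definition}

We write $\bh^t=(h_m^t)_m$. We set $\nabla h_m^t=\nabla g_m^t$ where $g_m^t>0$, and $\nabla h_m^t=\mathbf{0}$ elsewhere.

\subsection{Decomposition Across the Agents}

Fix $\eta,\sigma>0$. The multipliers and the Lagrangian are
\begin{equation}\label{eq:dual}
\bl^t=\frac{\bh^t(\bx^t)}{\eta\sigma},\qquad
\mathcal{L}^t(\bx)=f^t(\bx)+\ip{\bl^t}{\bh^t(\bx)}.
\end{equation}
Let $\bJ^t$ be the matrix with columns $\nabla h_m^t(\bx^t)$. Its \emph{block} $(n,m)$ is the vector $\nabla_{\bx_n}h_m^t(\bx^t)$. A block is \emph{local} if $n$ owns $m$, and \emph{external} otherwise. There are $M$ local blocks and at most $E$ nonzero external ones. Let $\bJ_E^t$ be $\bJ^t$ with its local blocks set to zero. The gradient of $\mathcal{L}^t$ at $\bx^t$ and its external part are
\begin{equation}\label{eq:H}
\bH^t=\nabla f^t(\bx^t)+\bJ^t\bl^t,\qquad \bH_E^t=\bJ_E^t\bl^t.
\end{equation}
The components of $\bH^t-\bH_E^t$ and $\bH_E^t$ at node $n$ are the terms $\bH_{nL}^t$ and $\bH_{nE}^t$ of~\cite{ktg}. We take $\bl^0$, $\bJ_E^0$ and $\bH_E^0$ to be zero.

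\subsection{Distributed Algorithm}

With one exchange of messages per slot, node $n$ learns $\bH_{nE}^t$ only in slot $t+1$. This leads to Algorithm~\ref{alg}. Projection onto a product acts factor by factor, so the joint update is
\begin{equation}\label{eq:joint}
\bx^{t+1}=\mathcal{P}_\Omega\big(\bx^t-\eta(\bH^t-\bH_E^t+\bH_E^{t-1})\big).
\end{equation}

\begin{algorithm}[t]
\caption{The algorithm of~\cite{ktg} at node $n$}\label{alg}
\begin{algorithmic}[1]
\State Start from any $\bx_n^1\in\Omega_n$.
\For{$t=1,\dots,T$}
\State Play $\bx_n^t$.
\State Exchange slot-$t$ loads and slot-$(t-1)$ multipliers.
\State Observe $f_n^t$ and the constraints owned by $n$.
\State Compute their multipliers by \eqref{eq:dual}.
\State $\bx_n^{t+1}\gets\mathcal{P}_{\Omega_n}\big(\bx_n^t-\eta(\bH_{nL}^t+\bH_{nE}^{t-1})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

\begin{assumption}\label{ass}\leavevmode
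\begin{itemize}
\item[(i)] The diameter of $\Omega$ is at most $R$.
\item[(ii)] All $f_n^t$ and $g_m^t$ are convex. On $\Omega$ we have $|f_n^t|\le F$ and $\norm{\nabla f_n^t}\le F$, and $\norm{\nabla_{\bx_n}g_m^t}\le G$ whenever $n$ owns $m$.
\end{itemize}
\end{assumption}

\begin{remark}
These constants have the meaning they have in the proof in~\cite[App.~A]{ktg}. The main text of~\cite{ktg} introduces $R$ as a bound on the diameter of each $\Omega_n$. With that meaning the theorem is false (Appendix~\ref{app:diameter}). It holds once $R$ is replaced by $\sqrt{N}R$, which bounds the diameter of $\Omega$.
\end{remark}

We use two consequences of the assumption. First, every block of $\bJ^t$ has norm at most $G$. Indeed, a nonzero external block is a unit vector, and $G\ge|\partial g_{d0}^t/\partial w_{d0}|=1$. Second, $\nabla h_m^t$ is a subgradient of $h_m^t$, being the gradient of a convex function that attains the maximum defining $h_m^t$. Since $\bl^t\ge\mathbf{0}$, it follows that $\bH^t$ is a subgradient of $\mathcal{L}^t$ at $\bx^t$.

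\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $\sigma>KG^2$. Put
\[
U=\frac{R^2}{2\eta}+\eta NF^2T,\qquad \gamma=1-\frac{KG^2}{\sigma}.
\]
Then Algorithm~\ref{alg} satisfies
\begin{align}
\Reg_S(T)&\le U,\label{eq:static}\\
\Reg_D(T)&\le U+\frac{R}{\eta}V(\bx_*^{1:T}),\label{eq:dynamic}\\
\Fit(T)&\le\sqrt{\frac{\eta\sigma}{\gamma}MT\,(U+2NFT)}.\label{eq:fit}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Theorem~1 of~\cite{ktg} assumes $\sigma>3KG^2$ and asserts \eqref{eq:static}--\eqref{eq:fit} with $U$ and $\gamma$ replaced by
\[
U_{sr}=\frac{R^2}{2\eta}+\frac{2REG^2}{\eta\sigma}+\frac72\eta NF^2T,\quad
\beta=1-\frac{3KG^2}{\sigma}.
\]
It follows because $U\le U_{sr}$ and $\gamma\ge\beta>0$. For fixed $\sigma$ and $\eta=\Theta(T^{-1/2})$, the three bounds are $\mathcal{O}(T^{1/2})$, $\mathcal{O}(T^{1/2}(1+V(\bx_*^{1:T})))$ and $\mathcal{O}(T^{3/4})$.

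\section{Comparison of the Proofs}\label{sec:comparison}

\subsection{The Original Analysis}

The only earlier proof of the theorem that we know is in~\cite[App.~A]{ktg}. It tracks $\norm{\bx_n^t-\bu_n}^2$ for each type of node. It estimates separately the Lagrangian gradient, the change in the external gradient, and a cross term containing $\bx_n^t-\bx_n^{t-1}$. The last estimate uses the update rule a second time and brings in $\bl^{t-2}$. The proof also needs a second telescoping sequence,
\[
Q^t(\bu)=\ip{\bH_E^t}{\bx^t-\bu},
\]
whose end values produce the middle term of $U_{sr}$. Of these steps, we retain a single gradient estimate, made once for the whole network.

Dynamic regret takes a further argument in~\cite{ktg}, which reuses the static bound on the sum of the $Q$-terms. For a moving comparator, however,
\begin{multline*}
\sum_{t=1}^T\big(Q^t(\bu^t)-Q^{t-1}(\bu^t)\big)\\
=Q^T(\bu^T)+\sum_{t=1}^{T-1}\ip{\bH_E^t}{\bu^{t+1}-\bu^t},
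\end{multline*}
and the last sum is not treated there. Bounding it directly by Cauchy--Schwarz would raise the coefficient of $V$ above the stated $R/\eta$.

\subsection{The Route Through Optimism}

One could also apply the theory of optimistic updates to \eqref{eq:joint}, with hints $-\bH_E^{t-1}$. That theory covers more general regularizers and step sizes. Its usual proof telescopes the hint terms alongside the distances, absorbs a term in $\bx^{t+1}-\bx^t$, and resets the last hint to zero~\cite{orabona}. For moving comparators, the authors of~\cite{abdullah} add a Young-type argument to control the interaction between hint errors and comparator movement.

Lemma~\ref{lem} needs none of these steps. In its proof the comparator's movement is paired only with $\bx^t-\bu^t$, a difference of two points of $\Omega$. It therefore never multiplies a gradient.

\section{Conclusions}\label{sec:conclusions}

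The three guarantees of~\cite{ktg} follow from one inequality, \eqref{eq:master}, which holds for every feasible comparator sequence. The only effect of the delay is to replace $\norm{\bH^t}^2$ by $\norm{\bH^t+\bH_E^{t-1}}^2$ in the classical bound for projected gradient descent. The topology enters the gradient estimate only through the counts $N$ and $M+2E$.

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

All sums over $t$ run from $1$ to $T$. We use the optimality condition for projection onto a closed convex set,
\begin{equation}\label{eq:proj}
\ip{\mathbf{a}-\mathcal{P}_\Omega(\mathbf{a})}{\mathcal{P}_\Omega(\mathbf{a})-\bu}\ge0
\qquad\text{for all $\mathbf{a}$ and all $\bu\in\Omega$.}
\end{equation}

\begin{lemma}\label{lem}
For any $\bu^1,\dots,\bu^T\in\Omega$, the iterates \eqref{eq:joint} satisfy
\[
\sum_t\ip{\bH^t}{\bx^t-\bu^t}\le\frac{R^2}{2\eta}+\frac{R}{\eta}V(\bu^{1:T})+\frac{\eta}{2}\sum_t\norm{\bH^t+\bH_E^{t-1}}^2 .
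\]
\end{lemma}

\begin{proof}
Let $\bxi^t=\bx^t-\eta(\bH^t+\bH_E^{t-1})$, the point reached from $\bx^t$ by applying all outstanding gradients. Put $\bxi^0=\bx^1$, and $\bv^t=\bxi^t-\bu^t$ for $t\ge0$. For every $t\ge1$, the point $\bx^t$ is the projection of $\bxi^{t-1}+\eta\bH_E^{t-1}$, with residual
\[
\bxi^{t-1}+\eta\bH_E^{t-1}-\bx^t=\bxi^{t-1}-\bxi^t-\eta\bH^t .
\]
Hence
\begin{align*}
\eta\ip{\bH^t}{\bx^t-\bu^t}
&\overset{(a)}{\le}\ip{\bxi^{t-1}-\bxi^t}{\bx^t-\bu^t}\\
&\overset{(b)}{\le}\ip{\bv^{t-1}-\bv^t}{\bx^t-\bu^t}+R\norm{\bu^t-\bu^{t-1}}\\
&\overset{(c)}{\le}\tfrac12\big(\norm{\bv^{t-1}}^2-\norm{\bv^t}^2+\norm{\bx^t-\bxi^t}^2\big)+R\norm{\bu^t-\bu^{t-1}},
\end{align*}
where:
\begin{itemize}
\item (a) is \eqref{eq:proj} for this residual;
\item (b) is Cauchy--Schwarz with $\norm{\bx^t-\bu^t}\le R$;
\item (c) drops the last term of the identity $2\ip{\mathbf{a}-\mathbf{b}}{\mathbf{c}}=\norm{\mathbf{a}}^2-\norm{\mathbf{b}}^2+\norm{\mathbf{c}-\mathbf{b}}^2-\norm{\mathbf{c}-\mathbf{a}}^2$.
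\end{itemize}
Sum over $t$, use $\norm{\bv^0}=\norm{\bx^1-\bu^1}\le R$, and divide by $\eta$.
\end{proof}

Now let $\bu^{1:T}$ be feasible, so that $\bh^t(\bu^t)=\mathbf{0}$. For the left side of the lemma, \eqref{eq:dual} and the subgradient inequality give
\begin{equation}\label{eq:left}
f^t(\bx^t)-f^t(\bu^t)+\eta\sigma\norm{\bl^t}^2=\mathcal{L}^t(\bx^t)-\mathcal{L}^t(\bu^t)\le\ip{\bH^t}{\bx^t-\bu^t}.
\end{equation}
For the right side, \eqref{eq:H} gives
\[
\bH^t+\bH_E^{t-1}=\nabla f^t(\bx^t)+\begin{bmatrix}\bJ^t&\bJ_E^{t-1}\end{bmatrix}\begin{bmatrix}\bl^t\\ \bl^{t-1}\end{bmatrix}.
\]
By \eqref{eq:K}, this matrix has at most $(M+E)+E=K/2$ nonzero blocks, so its squared Frobenius norm is at most $KG^2/2$. Also $\norm{\nabla f^t}^2=\sum_n\norm{\nabla f_n^t}^2\le NF^2$. Using $\frac12\norm{\mathbf{a}+\mathbf{b}}^2\le\norm{\mathbf{a}}^2+\norm{\mathbf{b}}^2$ and then $\bl^0=\mathbf{0}$,
\begin{equation}\label{eq:right}
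\frac12\sum_t\norm{\bH^t+\bH_E^{t-1}}^2
\le NF^2T+\frac{KG^2}{2}\sum_t\big(\norm{\bl^t}^2+\norm{\bl^{t-1}}^2\big)
\le NF^2T+KG^2\sum_t\norm{\bl^t}^2 .
\end{equation}
Insert \eqref{eq:left} and \eqref{eq:right} in Lemma~\ref{lem}. Since $\eta(\sigma-KG^2)\norm{\bl^t}^2=\frac{\gamma}{\eta\sigma}\norm{\bh^t(\bx^t)}^2$, we obtain
\begin{equation}\label{eq:master}
\sum_t\big(f^t(\bx^t)-f^t(\bu^t)\big)+\frac{\gamma}{\eta\sigma}\sum_t\norm{\bh^t(\bx^t)}^2\le U+\frac{R}{\eta}V(\bu^{1:T}).
\end{equation}
The second term on the left is nonnegative because $\gamma>0$.

\subsection{Static Regret}
Taking $\bu^t=\bx_*$ in \eqref{eq:master}, for which $V=0$, gives \eqref{eq:static}.

\subsection{Dynamic Regret}
Taking $\bu^t=\bx_*^t$ gives \eqref{eq:dynamic}.

\subsection{Fit}
Take $\bu^t=\bx_*$ again. Since $|f^t|\le NF$, the first sum in \eqref{eq:master} is at least $-2NFT$. Cauchy--Schwarz over the $MT$ terms of the fit yields
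\[
\Fit(T)^2\le MT\sum_t\norm{\bh^t(\bx^t)}^2\le\frac{\eta\sigma}{\gamma}MT\,(U+2NFT),
\]
which is \eqref{eq:fit}. This proves Theorem~\ref{thm}.\qed

\section{The Diameter in Assumption~\ref{ass}}\label{app:diameter}

This appendix is not used in the proof. It shows that $\Reg_S(T)\le U_{sr}$ can fail if $R$ bounds only the diameter of each $\Omega_n$.

Take $D=B=S=1$ and zero demand. Let $w_{d0}$, $y_{bC}$ and $z_{sC}$ range over $[0,1]$, give every other variable the upper bound $0$, and let $f^t=w_{d0}+y_{bC}+z_{sC}$. Each $\Omega_n$ has diameter $1$, and we may take $F=1$. All constraints hold throughout $\Omega$, so $\bl^t=\mathbf{0}$ and $\bx_*=\mathbf{0}$.

Start the three free variables at $1$ and take $\eta=1/T$. Each of them equals $1-(t-1)/T$ in slot $t$, so $\Reg_S(T)=3(T+1)/2$. With $R=1$ and any $\sigma>3KG^2\ge12EG^2$, however,
\[
U_{sr}=\frac T2+\frac{2EG^2}{\sigma}\,T+\frac{21}{2}<\frac{2T}{3}+\frac{21}{2},
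\]
which is smaller than $3(T+1)/2$ for every $T\ge11$.

\end{document}
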